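\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Correcting for Finite-Type Latent Homophily\\ in Sparse Networks of Unmodeled Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

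\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an average treatment effect when the only proxy for the confounder is one sparse network. The confounder takes finitely many values, it affects links through an unknown nondegenerate pairwise affinity, and its values give linearly independent laws for treatment and outcome. There is no contagion. The shape of the network is not modeled: we require only uniformly integrable degrees and a positive fraction of units in large components. Under these assumptions and standard regularity conditions, we construct a root-$n$ consistent estimator with asymptotically exact confidence intervals for the sample average effect. Triangles and other cycles are unrestricted, and no decay of dependence is assumed. In this setting no embedding predicts the confounder consistently, and doubly robust estimation can stay biased even with Bayes-optimal predictions. The main step is a nonparametric identification theorem for such hidden pairwise fields that applies on every infinite connected locally finite graph.
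\end{abstract}

\section{Introduction}

We study causal inference when a confounder is unobserved but affects who is linked to whom. Veitch, Wang and Blei \cite{VWB} asked how to exploit such a network without a generative model for it, since the available models miss basic features of real networks. They replace the model by an assumption on a black-box embedding, which must predict the true propensity score and expected outcome with errors whose product is $o(n^{-1/2})$. We ask what can be done when there is neither a model of the network's shape nor an accurate predictor.

\begin{example}
People choose whether to join an exercise program, and we measure their health afterwards. Both depend on an unrecorded social class, and friends tend to share a class. A typical person has ten friends, however large the study, so a person's class is never learned from the others' data. One could try to treat two friends as independent measurements of that class. But friends have friends in common, for reasons we cannot model, so the measurements are dependent even given the class.
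\end{example}

We show that the effect can still be estimated at the parametric rate. The idea is to separate the shape of the network from the placement of the latent types on it. We condition on the shape. About the placement we assume that each link contributes an unknown factor depending on the types at its ends.

There is then a linear decoder that turns a unit's observation into an unbiased, though very noisy, indicator of its type. The decoder is unknown. We prove that only the correct decoder makes the decoded types obey a pairwise law on the network. A small subgraph, which we call a bottleneck, is enough to exclude all others, and bottlenecks cannot be avoided in a large connected graph of bounded degree. Comparing bottlenecks in pairs gives estimating equations whose terms are conditionally independent, however strong the dependence among the types.

Throughout, the number of types is finite but unknown, their laws for treatment and outcome are linearly independent, and the affinity is regular in the sense of Section~\ref{sec:setup}. The contributions are:
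\begin{itemize}
\item identification of these laws on every graph containing a bottleneck, and so on every infinite connected locally finite graph (Theorem~\ref{thm:id});
\item root-$n$ inference on the treatment effect from one network, for every network sequence with uniformly integrable degrees and a positive fraction of units in large components (Theorem~\ref{thm:main});
\item proofs that adjustment by prediction fails in this setting, and that neither condition on the network can simply be dropped (Section~\ref{sec:limits}).
\end{itemize}

\section{Related Work}

\parhead{Networks as proxies.} Existing guarantees mostly require the network to reveal the confounder in the limit. McFowland and Shalizi \cite{MS} estimate locations in block and latent space models, Auerbach \cite{Au} matches units with similar linking behavior in a dense graph, and \cite{VWB} assume consistent predictions. Starck \cite{St} allows bounded degrees, clustering and continuous confounders, by letting linked units become arbitrarily similar as $n$ grows. Liu \cite{Li} notes that latent positions cannot be estimated at bounded degree and leaves that case aside. Here the degrees stay of constant order and the strength of homophily is fixed. Leung and Loupos \cite{LL} also condition on the network, but adjust for observed features of it.

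\parhead{Conditionally independent proxies.} Two proxies that are independent given the confounder can identify an effect without recovering the confounder \cite{KP,MGT}. Egami and Tchetgen Tchetgen \cite{ET} develop this approach for peer effects under weak network dependence. On a tree, two branches at a unit can serve as the proxies. A cycle joining the branches destroys the required independence.

\parhead{Hidden Markov fields.} Nonparametric hidden Markov chains are identifiable under rank conditions \cite{AMR,GCR,AHL}. The proofs use the fact that one hidden state separates past from future. For lattice fields with parametric noise, see \cite{FP,CG,BG}. The closest in spirit is Barsky and Gandolfi \cite{BG}, who find an unknown Bernoulli noise level from a polynomial equation and then remove the noise. We know of no earlier identification theorem with nonparametric observation laws that covers all infinite connected locally finite graphs. The algebraic question resembles the uniqueness of tensor network representations \cite{Mo}, but we do not assume the injectivity used there.

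\parhead{Conditional estimating equations.} We borrow several devices. Conditioning on all sites outside an independent set is Besag's coding method \cite{Be}, and conditional centering is known to give limit theorems without mixing \cite{CJ}. Conditioning on type counts comes from canonical Gibbs measures \cite{Ge}. Dividing by the local weight is the idea behind interaction screening \cite{Vu}, which \cite{GKK} combine with unbiased correction for corrupted entries. The final step is the generalized method of moments \cite{Ha}.

\section{Setup}\label{sec:setup}

We observe a simple graph $G_n$ on $n$ units and, for each unit, $O_i=(T_i,Y_i)\in\{0,1\}\times\R$. Write $\partial i$ for the set of neighbors of $i$ and $d_i=|\partial i|$. Unit $i$ has an unobserved type $Z_i\in[k]=\{1,\dots,k\}$, with $k\ge2$. Given the types and the network, the $O_i$ are independent with laws $P_{Z_i}$. Put
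\[
g(a)=P_a(T=1),\qquad Q(t,a)=\E_{P_a}[Y\mid T=t],\qquad \tau_a=Q(1,a)-Q(0,a).
\]
The target is
\[
\psi_n=\frac1n\sum_{i=1}^n\tau_{Z_i}.
\]
If the type accounts for all confounding, this is the average treatment effect for the sampled types. If the types are marginally i.i.d., it is within $O_p(n^{-1/2})$ of the population effect.

\parhead{Homophily.} We condition on the network throughout, and assume that
\begin{equation}\label{eq:model}
\Pr(Z=z\mid G_n)=H_n(z)\prod_{i}r(z_i,d_i)\prod_{\{i,j\}\in G_n}W(z_i,z_j).
\end{equation}
The affinity $W$ is a symmetric matrix with positive entries. The positive function $r$ lets the types differ in their degrees. The function $H_n\ge0$ is invariant under permutations of the units and is otherwise arbitrary; it may depend on $G_n$. All three are unknown, and $k,W,r,P_1,\dots,P_k$ do not depend on $n$.

\begin{example}
Draw i.i.d.\ types, and then draw a graph $G$ with probability proportional to
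\[
h_n(G)\prod_i r(Z_i,d_i)\prod_{\{i,j\}\in G}W(Z_i,Z_j),
\]
where $h_n\geq0$ is any nonzero function of the unlabeled graph. The normalizing constant is symmetric in the types, so Bayes' rule gives \eqref{eq:model}. Taking $h_n(G)=n^{-\#\text{edges}}$ and $r=1$ gives the block model with link odds $W(a,b)/n$. Other choices give exponential random graph models with any structural terms, such as triangle and star counts. Since $h_n$ can be the indicator of one unlabeled graph, no feature of the network's shape can contradict \eqref{eq:model}.
\end{example}

\parhead{Regular affinities.} For $m\ge1$, define
\[
K_m(p,p')=\prod_{a,b}W(a,b)^{p_ap'_b},
\]
where $p,p'$ range over vectors of $k$ nonnegative integers with sum $m$. Call $W$ \emph{regular} if every matrix $K_m$ is invertible. In particular $W=K_1$ is invertible.

Strict homophily implies regularity. Suppose the entrywise logarithm $J=\log W$ satisfies $x^\top Jx>0$ for all nonzero $x$ with $\sum_a x_a=0$. Up to positive row and column factors, $K_m(p,p')$ equals $\exp\{-(p-p')^\top J(p-p')/2\}$. This is a Gaussian kernel matrix at distinct points, so it is positive definite. Examples are $J(a,b)=\beta1[a=b]$ with $\beta>0$, and $J(a,b)=x_a^\top x_b$ with affinely independent vectors $x_a$. It follows that each $\det K_m$ is a nonzero polynomial in the entries of $W$. Hence Lebesgue-almost every affinity is regular, whether or not it is homophilous.

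\parhead{Bottlenecks.} Let $u$ be a vertex and $A$ a finite nonempty set of vertices outside $\{u\}\cup\partial u$. Let $S$ be the set of neighbors of $u$ that have a neighbor in $A$. We call $(u,A)$ a \emph{bottleneck} if
\[
|S|\le|A|\qquad\text{and some $s\in S$ is adjacent to all of $A$.}
\]
Its \emph{motif} $F$ is the subgraph induced by $u$, $A$ and all their neighbors, with $u$ and $A$ marked. A \emph{copy} of $F$ is a bottleneck together with an isomorphism of its marked motif with $F$. The simplest bottleneck consists of two unlinked people with exactly one common friend. Removing $S$ need not disconnect the graph.

\begin{lemma}\label{lem:bottle}
If a vertex $u_0$ of degree $d\ge1$ in a locally finite graph has a vertex at distance $d+1$, there is a bottleneck whose motif lies within distance $d+2$ of $u_0$.
\end{lemma}
\begin{proof}
Take a shortest path $u_0,\dots,u_{d+1}=x$ to such a vertex. For $0\le t\le d$, let $V_t$ be the set of neighbors of $u_t$ that are closer to $x$ than $u_t$ is. These $d+1$ sets are nonempty and $|V_0|\le d$, so $|V_t|\le|V_{t+1}|$ for some $t<d$. Take $u=u_t$, $s=u_{t+1}$ and $A=V_{t+1}$. The vertices of $A$ are two steps closer to $x$ than $u$ is. So they are not adjacent to $u$, and $S\subseteq V_t$.
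\end{proof}

\section{Estimation}\label{sec:est}

We begin with identification. Call a signed measure $\nu$ on $[k]^F$ \emph{$W$-local at $v$} if the matrix
\[
\nu(z)\Big/\prod_{x\in\partial v}W(z_v,z_x),
\]
with rows indexed by $z_v$ and columns by the other coordinates, has rank at most one. We use this definition for nonsymmetric positive matrices as well. Let $\cK$ be the set of strictly positive probability laws on $[k]^F$ that are $W$-local at $u$ and at every vertex of $A$.

\begin{theorem}\label{thm:id}
Let $F$ be a motif, $W$ regular, and $Z\sim\nu\in\cK$. Given $Z$, let $(O_v)_{v\in F}$ be independent with laws $P_{Z_v}$, where $P_1,\dots,P_k$ are linearly independent. Among all specifications of this kind, the law of $(O_v)_{v\in F}$ determines $k$, and determines $\nu$ and $P_1,\dots,P_k$ up to a relabeling of the types.
\end{theorem}

The proof is in the appendix. Consider any random field with $\Pr(Z_v=a\mid\text{all other types})\propto\pi_v(a)\prod_{x\in\partial v}W(a,Z_x)$, where the $\pi_v$ are positive. Its marginal on any motif belongs to $\cK$. By Lemma~\ref{lem:bottle}, the theorem therefore applies to such fields on every infinite connected locally finite graph.

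The estimator turns the rank condition at $u$ into moment equations.

\parhead{Pairs.} Using only $G_n$, choose $2N$ vertex-disjoint copies of a motif $F$. Arrange them uniformly at random into $N$ ordered pairs.

\parhead{Features.} Let $\phi_1=1$ and $\phi_j(t,y)=\exp(\zeta_jt+\zeta'_j\arctan y)$ for $j\ge2$. The coefficients are independent standard normals, drawn once and then held fixed. Let $\Phi=(2^{-j}\phi_j/\|\phi_j\|_\infty)_{j\ge1}$, which takes values in $\ell^2$. Average the rank-one operators $\Phi(O_u)\{\bigotimes_{v\in F\setminus u}\Phi(O_v)\}^\top$ over the copies. Let $\hat k$ be the number of singular values above $N^{-1/4}$, or $2$ if there are fewer than two. We show that $\Pr(\hat k=k)\to1$, and write $k$ for $\hat k$ in the rest of the construction.

\parhead{Parameters.} Let $\Theta$ be the set of triples $\theta=(M,\omega,\mu)$ such that:
\begin{itemize}
\item $M$ is an invertible $k\times k$ matrix whose first row is all ones and whose second row is strictly increasing;
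\item $\omega$ is a positive $k\times k$ matrix whose first row and column are all ones;
\item $\mu=(\mu_a)_{a\in[k]}$, with $\mu_a\in(0,1)\times\R^2$.
\end{itemize}
In terms of the free entries, $\Theta$ is an open subset of a Euclidean space. With $\xi(O)=(T,TY,(1-T)Y)$, the true value $\theta_0$ is
\[
M_0(j,a)=\E_{P_a}\phi_j,\qquad \omega_0(a,b)=\frac{W(a,b)W(1,1)}{W(a,1)W(1,b)},\qquad \mu_{0,a}=\E_{P_a}\xi,
\]
where the types are labeled in increasing order of $\E_{P_a}\phi_2$. Define the decoder and the type-specific effects by
\[
e(o)=M^{-1}(\phi_1(o),\dots,\phi_k(o))^\top,\qquad \tau_a(\theta)=\frac{\mu_{a2}}{\mu_{a1}}-\frac{\mu_{a3}}{1-\mu_{a1}}.
\]
At $\theta_0$ we have $\E[e_a(O_i)\mid Z]=1[Z_i=a]$ and $\tau_a(\theta_0)=\tau_a$.

\parhead{Moments.} For the data $X=(O_v)_{v\in F}$ of one copy, $a\in[k]$ and $y\in[k]^{F\setminus u}$, put
\[
e_y(X)=\prod_{v\ne u}e_{y_v}(O_v),\qquad \kappa_{a,y}(X)=\frac{e_a(O_u)\,e_y(X)}{\prod_{v\in\partial u}\omega(a,y_v)}.
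\]
If the $\ell$th pair has data $(X,X')$, let $m_\ell(\theta)$ be the vector that lists, for all $a,b,y,y'$,
\begin{gather}
\kappa_{a,y}(X)\kappa_{b,y'}(X')-\kappa_{b,y}(X)\kappa_{a,y'}(X'),\label{eq:m1}\\
\Big\{\xi(O_u)-\sum_j\mu_je_j(O_u)\Big\}e_y(X).\label{eq:m2}
\end{gather}
In \eqref{eq:m2}, $O_u$ belongs to $X$. Write $\bar m=N^{-1}\sum_\ell m_\ell$.

\parhead{Estimator.} Let $\tilde\theta$ minimize $\|\bar m(\theta)\|+N^{-1/3}\pen(\theta)$ over $\Theta$, where $\pen(\theta)=\|\theta\|+1/\dist(\theta,\Theta^c)$. Put $t_i(\theta)=\sum_a\tau_a(\theta)e_a(O_i)$ and $\Psi(\theta)=n^{-1}\sum_it_i(\theta)$. With $\nabla$ the Jacobian and $^+$ the pseudoinverse, set
\begin{equation}\label{eq:est}
\hat\psi_n=\Psi(\tilde\theta)-\hat\lambda^\top\bar m(\tilde\theta),\qquad \hat\lambda^\top=\nabla\Psi(\tilde\theta)\{\nabla\bar m(\tilde\theta)\}^+.
\end{equation}
Let $I_\ell$ be the set of units in the $\ell$th pair. Evaluating everything at $\tilde\theta$, estimate the variance by
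\begin{equation}\label{eq:var}
\hat\sigma_n^2=\bigg|\frac1n\sum_i\Big\{t_i^2-\sum_a\tau_a^2e_a(O_i)\Big\}-\frac2N\sum_\ell\hat\lambda^\top m_\ell\sum_{i\in I_\ell}t_i+\frac n{N^2}\sum_\ell(\hat\lambda^\top m_\ell)^2\bigg|.
\end{equation}

\section{Validity}

We state the conditions and the result, and then discuss them. The sequence $G_n$ is deterministic, and $\eta>0$ is a constant.

\begin{assumption}\label{a:obs}
Given the types, the $O_i$ are independent with laws $P_{Z_i}$. The laws $P_1,\dots,P_k$ are linearly independent. For each $a$ we have $0<g(a)<1$, $\E_{P_a}Y^4<\infty$ and $\Var_{P_a}(Y\mid T=1)>0$.
\end{assumption}

\begin{assumption}\label{a:types}
The types follow \eqref{eq:model} with $W$ regular. With probability tending to one, each type is held by at least $\eta n$ units.
\end{assumption}

\begin{assumption}\label{a:graph}
(i) The degrees are uniformly integrable:
\[
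\lim_{\Delta\to\infty}\limsup_{n\to\infty}\frac1n\sum_id_i1[d_i>\Delta]=0.
\]
(ii) For some $s_n\to\infty$, at least $\eta n$ units lie in connected components of size at least $s_n$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:obs}--\ref{a:graph} hold.
\begin{enumerate}
\item[(a)] There are $c>0$ and $\Delta<\infty$ such that, for all large $n$, $G_n$ contains $2N\ge cn$ disjoint copies of a motif with at most $\Delta$ vertices, and all units in these copies have degree at most $\Delta$.
\item[(b)] For any such choice of copies, and almost every draw of the features, $\Pr(\hat k=k)\to1$, both $\hat\sigma_n$ and $1/\hat\sigma_n$ are $O_p(1)$, and
\[
\hat\sigma_n^{-1}\sqrt n\,(\hat\psi_n-\psi_n)\xrightarrow{d}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. It shows that the empirical law of the types on the copies is close to a compact subset of $\cK$, and that the moments identify $\theta_0$ uniformly on such subsets. This empirical law need not converge.

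\parhead{Interpretation and Significance.} The effect is estimated at the same rate as if the confounder were observed. Assumption~\ref{a:graph} involves only the observed network. It holds for all connected graphs of bounded degree, and it allows power-law degree distributions with tail exponent above one. It places no restriction on clustering, expansion or community structure. Homophily may be strong enough to produce long-range order.

Linear independence in Assumption~\ref{a:obs} is the usual rank condition for hidden Markov chains \cite{GCR}. For a continuous outcome it allows any finite $k$. For a binary outcome it forces $k\le4$. Nothing is assumed about the accuracy of an embedding or the dependence between fitted embeddings.

The substantive restrictions are that the types are finite in number, that they act on links as in \eqref{eq:model}, and that there is no contagion. We prove nothing for continuous confounders. If there is further confounding unrelated to the network, the estimator still recovers the type-adjusted contrast $\psi_n$, but this need not be causal. The variance can be large for large motifs or nearly dependent $P_a$, and we make no claim of efficiency or of good finite-sample performance.

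\section{Limits}\label{sec:limits}

Two questions remain. Could a good enough embedding have done the same job? And are the conditions on the network needed?

\parhead{Prediction does not suffice.} Fix $K\ge2$ and hold out a uniformly random fold $I$ of $\lfloor n/K\rfloor$ units. Let $\cH$ be a $\sigma$-field generated by $I$ and by any functions of the network, the fold, independent randomness, and $(Z_j,O_j)_{j\notin I}$. This covers every embedding trained without the held-out labels.

\begin{proposition}\label{prop:pred}
Suppose Assumptions~\ref{a:obs}--\ref{a:graph} hold. For each nonconstant $f:[k]\to\R$ there is $c_f>0$ such that, for all large $n$ and all $\cH$-measurable predictions $\hat f_i$,
\[
\E\,\frac1{|I|}\sum_{i\in I}\{\hat f_i-f(Z_i)\}^2\ge c_f.
\]
Suppose also that $Y=T+\beta\{g(Z)-\frac12\}+\varepsilon$, with independent standard normal noise, $\beta>0$ and distinct $g(a)$. Then the augmented inverse probability weighted estimator on $I$, with the ideal predictions $\tilde g_i=\Pr(T_i=1\mid\cH)$ and $\tilde Q_i(t)=\E[Y_i\mid T_i=t,\cH]$, has bias at least $4\beta c_g$.
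\end{proposition}

Thus the consistency assumption of \cite{VWB} fails here whenever both $g$ and $Q$ vary with the type. The outcome model in the proposition is the one in their simulations, and it satisfies Assumption~\ref{a:obs}.

\begin{proof}
Choose $\Delta'$ so that eventually at most $\eta n/2$ units have degree above $\Delta'$. Take distinct $i,j\in I$ of degree at most $\Delta'$. Condition on $\cH$, on all other types, and on the unordered pair $\{Z_i,Z_j\}$. If the two types differ, \eqref{eq:model} gives each of the two arrangements probability at least a constant $c>0$. Hence
\[
\E[\{\hat f_i-f(Z_i)\}^2\mid I]\ge c^2\,\E\{f(Z_i)-f(Z_j)\}^2.
\]
Average over ordered pairs in $I$ and over $I$, so that $(i,j)$ is a uniformly random pair. Fix $a,b$ with $f(a)\ne f(b)$. With probability at least $\eta^2/4-o(1)$, both units have degree at most $\Delta'$ and their types are $a$ and $b$. This proves the first claim.

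For the second claim, $\psi_n=1$ and the augmentation term has mean zero. Bayes' rule gives
\[
\tilde Q_i(1)-\tilde Q_i(0)=1+\beta\frac{\Var\{g(Z_i)\mid\cH\}}{\tilde g_i(1-\tilde g_i)}\ge1+4\beta\Var\{g(Z_i)\mid\cH\}.
\]
Apply the first claim with $f=g$.
\end{proof}

\parhead{Conditions on the network.} The next result gives a counterexample for each part of Assumption~\ref{a:graph}.

\begin{proposition}\label{prop:need}
If $G_n$ is a perfect matching, or a star, no estimator of $\psi_n$ is consistent under all models satisfying Assumptions~\ref{a:obs} and~\ref{a:types}.
\end{proposition}

The matching violates only part (ii). The star violates only part (i), and shows that bounded average degree is not enough.

\begin{proof}
Let the types, the outcome and $T^*=2T-1$ take values $\pm1$. Take $H_n$ and $r$ constant, and
\[
W(z,z')=1+\rho zz',\qquad P_z(t^*,y)=\tfrac14\{1+\tfrac14t^*y+\alpha z(t^*+y)\}.
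\]
The assumptions hold for $0<\rho<1$ and $0<\alpha\le\frac12$. Since $\E[Y\mid t^*,z]=(t^*/4+\alpha z)/(1+\alpha zt^*)$, both types have effect $2(\frac14-\alpha^2)/(1-\alpha^2)$. This is $0$ at $\alpha=\frac12$ and $\frac25$ at $\alpha=\frac14$.

On a matching, the observed law depends only on $\rho\alpha^2$. So $(\alpha,\rho)=(\frac12,\frac15)$ and $(\frac14,\frac45)$ give the same law. On a star, the joint law of the center's type and the leaves' observations depends only on $\rho\alpha$. For $(\alpha,\rho)=(\frac12,\frac25)$ and $(\frac14,\frac45)$, only the center's observation contributes to the likelihood ratio. The ratio is therefore bounded above and below uniformly in $n$, which excludes consistency under both models.
\end{proof}

\appendix
\section{Proof of Identification}

Write $U=\partial u$. Any $\nu\in\cK$ has the form
\begin{equation}\label{eq:flat}
\nu(a,y)=\pi(a)\chi(y)\prod_{v\in U}W(a,y_v),\qquad a\in[k],\quad y\in[k]^{F\setminus u},
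\end{equation}
with $\pi,\chi>0$. Varying one coordinate $y_v$ with $v\in U$ shows that this matrix has rank $k$.

A matrix is \emph{monomial} if it has exactly one nonzero entry in each row and column. We use two elementary facts.
\begin{enumerate}
\item[(M1)] A monomial matrix whose eigenvalues are all positive is diagonal. Indeed, a cycle of length $l\ge2$ contributes all $l$th roots of a nonzero number as eigenvalues.
\item[(M2)] If $\Gamma^{-1}D\Gamma$ is diagonal for every diagonal $D$, then $\Gamma$ is monomial. To see this, take $D$ with distinct entries.
\end{enumerate}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $W$ be regular and $\nu\in\cK$. Let $R$ be an invertible real $k\times k$ matrix whose columns sum to one. If $R^{\otimes F}\nu$ is $W'$-local at $u$ for some positive matrix $W'$, then $R$ is a permutation matrix.
\end{lemma}

\begin{proof}
Regard functions on $[k]^U$ as elements of $(\R^k)^{\otimes U}$. For a matrix $\Gamma$ and $C\subseteq U$, let $\Gamma^C$ act as $\Gamma$ on each factor in $C$ and as the identity on the others.

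\emph{Step 1: a relation between the two descriptions.} Write
\[
(R^{\otimes F}\nu)(j,y)=\pi'(j)\chi'(y)\prod_{v\in U}W'(j,y_v).
\]
This matrix has rank $k$, so no $\pi'(j)$ is zero. Put $\alpha_j=\pi'(j)/\pi'(1)$ and
\[
E_j=R^{-1}\diag\{W'(j,\cdot)/W'(1,\cdot)\}R,\qquad \nu^j(y)=\sum_aR(j,a)\nu(a,y).
\]
Each $E_j$ has positive eigenvalues. Compare rows $j$ and $1$, and apply $R^{-1}$ in every coordinate except $u$. This gives $\nu^j=\alpha_jE_j^U\nu^1$.

Let $q^j$ be the function on $[k]^U$ obtained from $\nu^j$ by setting all coordinates outside $U$ to $1$, and write $q=q^1$. By \eqref{eq:flat}, with the same convention for $\chi$,
\begin{equation}\label{eq:q}
q^j(z)=\chi(z)\sum_aR(j,a)\pi(a)\prod_{v\in U}W(a,z_v).
\end{equation}
For $C\subseteq S$, $B\subseteq A$ and $x\in[k]^B$, define
\[
f_x^C(z)=\prod_{w\in B}\ \prod_{v\in C\cap\partial w}\frac{W(x_w,z_v)}{W(1,z_v)}.
\]
Change the coordinates in $A$ from $1$ to $x\in[k]^A$, one at a time. By locality on $A$, this multiplies $\nu$ by $f_x^S$ and by a positive constant that depends on neither $z_u$ nor $z_U$. Here we use that $u$ has no neighbor in $A$. Therefore
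\begin{equation}\label{eq:rel}
f_x^Sq^j=\alpha_jE_j^U(f_x^Sq)\qquad\text{for all }x\in[k]^A.
\end{equation}

Call an invertible matrix $\Gamma$ \emph{$(C,B)$-admissible} if there is a function $\tilde q$ such that
\begin{equation}\label{eq:adm}
\Gamma^C(f_x^Cq)=f_x^C\tilde q\qquad\text{for all }x\in[k]^B.
\end{equation}
Multiplication by $f_x^S$ commutes with $E_j^{U\setminus S}$. So \eqref{eq:rel} shows that $E_j$ is $(S,A)$-admissible.

Steps 2 and 3 prove the following claim by induction on $|C|$: \emph{if $s\in C\subseteq S$, $B\subseteq A$ and $|C|\le|B|$, then every $(C,B)$-admissible matrix is monomial.}

\emph{Step 2: every vertex of $B$ is adjacent to all of $C$.} This includes the base case $C=\{s\}$. Put $m=|C|$, let $m$ coordinates of $x$ vary, and set the others to $1$. Then
\[
f_x^C(z)=K_m(p,p')\Big/\prod_{v\in C}W(1,z_v)^m,
\]
where $p$ counts the types among the varying coordinates and $p'$ counts those in $z_C$. Since $K_m$ is invertible, these functions span all functions of $p'$. In particular their span contains, for each $b$, the indicator $1_b$ that $z_v=b$ for all $v\in C$.

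We check that $1_bq\ne0$. If $C\ne U$, vary $z_v$ for one $v\in U\setminus C$ in \eqref{eq:q}. As $W$ is invertible, $1_bq=0$ would force the first row of $R$ to vanish. If $C=U$, then $S=U$, and \eqref{eq:rel} gives $1_bq^j=\alpha_jE_j^U(1_bq)$. So $1_bq=0$ would give $q^j(b,\dots,b)=0$ for all $j$. This contradicts \eqref{eq:q} and the invertibility of $R$.

Let $\delta_b$ be the $b$th coordinate vector. Write $1_bq=\delta_b^{\otimes C}\otimes q_b$ with $q_b\ne0$, and similarly for $\tilde q$. By linearity, \eqref{eq:adm} gives
\[
(\Gamma\delta_b)^{\otimes C}\otimes q_b=\delta_b^{\otimes C}\otimes\tilde q_b.
\]
The left side is nonzero, so $\Gamma\delta_b$ is a multiple of $\delta_b$. Thus $\Gamma$ is diagonal.

\emph{Step 3: some $w\in B$ is not adjacent to all of $C$.} Put $C'=C\cap\partial w$ and $B'=B\setminus w$. Then $s\in C'$, $|C'|<|C|$ and $|C'|\le|B'|$. Let $D_a=\diag\{W(a,\cdot)/W(1,\cdot)\}$. For $x\in[k]^{B'}$, apply \eqref{eq:adm} with the coordinate at $w$ equal to $a$, and then equal to $1$:
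\[
\Gamma^CD_a^{C'}(f_x^Cq)=D_a^{C'}(f_x^C\tilde q)=D_a^{C'}\Gamma^C(f_x^Cq).
\]
Hence
\[
(\Gamma^{-1}D_a^{-1}\Gamma D_a)^{C'}(f_x^Cq)=f_x^Cq.
\]
Now $f_x^C=f_x^{C\setminus C'}f_x^{C'}$. The first factor is positive and commutes with operators on $C'$, so it cancels. Thus $\Gamma^{-1}D_a^{-1}\Gamma D_a$ is $(C',B')$-admissible, and it is monomial by induction.

It follows that $\Gamma^{-1}D_a^{-1}\Gamma$ is monomial. Its eigenvalues are positive, so it is diagonal by (M1), and so is its inverse $\Gamma^{-1}D_a\Gamma$. Since $W$ is invertible, the $D_a$ span the diagonal matrices. By (M2), $\Gamma$ is monomial. This proves the claim.

\emph{Step 4: conclusion.} By the claim and (M1), each $E_j$ is diagonal, with entries $\epsilon_j(b)$, say. Taking $x\equiv1$ in \eqref{eq:rel} gives
\[
q^j(z)=\alpha_jq(z)\prod_{v\in U}\epsilon_j(z_v).
\]
Suppose that $b\ne b'$ and $\epsilon_j(b)=\epsilon_j(b')$ for all $j$. Then changing one $z_v$ from $b$ to $b'$ only rescales the nonzero vector $(q^j(z))_j$. By \eqref{eq:q}, columns $b$ and $b'$ of $W$ are proportional, a contradiction. So the only common eigenvectors of the $E_j$ are multiples of coordinate vectors. The columns of $R^{-1}$ are common eigenvectors, so $R$ is monomial. Its columns sum to one, so it is a permutation matrix.
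\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
By linear independence, there are bounded functions $e_a$ with $\E_{P_b}e_a=1[a=b]$. Consider the signed measures $\E[1[O_u\in\cdot\,]\,h(O_{F\setminus u})]$ for bounded $h$. They lie in the span of the $P_a$. Taking $h=\prod_{v\neq u}e_{y_v}(O_v)$ gives $\sum_a\nu(a,y)P_a$. Since \eqref{eq:flat} has rank $k$, these measures span the whole space. The observed law therefore determines this space and its dimension $k$.

Let a second specification, marked by primes, give the same observed law. Then $P_b=\sum_aR(a,b)P'_a$ for an invertible $R$ whose columns sum to one. Products of the $P'_a$ are linearly independent, so $\nu'=R^{\otimes F}\nu$. By Lemma~\ref{lem:rigid}, $R$ is a permutation matrix.
\end{proof}

\section{Proof of Main Result}

We first prove part (a) of Theorem~\ref{thm:main}, then three lemmas, and then part (b).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
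For any set $B$ of units and any $D$, the set $B$ and its neighbors together have at most $(D+1)|B|+\sum_id_i1[d_i>D]$ elements. So for each $\epsilon>0$ there is $\delta>0$ such that, for large $n$, this number is at most $\epsilon n$ whenever $|B|\le\delta n$.

Choose $d$ so that eventually at most $\eta n/4$ units have degree above $d$. Applying the previous observation $d+2$ times, choose $D\ge2$ so that eventually at most $\eta n/4$ units are within distance $d+2$ of a unit of degree above $D$. Discard both groups. At least $\eta n/2$ units in components of size at least $s_n$ remain.

The ball of radius $d+2$ around a remaining unit has at most $D^{d+3}<s_n$ vertices, so it is not the whole component. By Lemma~\ref{lem:bottle}, it contains the motif of a bottleneck. Each of these balls meets at most $D^{2d+5}$ others, so a greedy choice gives a linear number of disjoint balls. There are finitely many marked motifs with at most $D^{d+3}$ vertices. Keep the most frequent one, and take $\Delta=D^{d+3}$.
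\end{proof}

It suffices to prove part (b) along subsequences on which the motif $F$ is fixed. Note that $N\asymp n$.

We also need $\theta_0\in\Theta$. The functions $\Lambda_a(\zeta,\zeta')=\E_{P_a}\exp(\zeta T+\zeta'\arctan Y)$ are real analytic. They are linearly independent, because the Laplace transform determines a compactly supported signed measure. Suppose the first $j<k$ rows of $M_0$ are independent, and take $x\ne0$ orthogonal to them. Almost surely $\sum_ax_a\Lambda_a(\zeta_{j+1},\zeta'_{j+1})\ne0$, so the first $j+1$ rows are independent. Hence $M_0$ is almost surely invertible. The same argument applied to $\Lambda_a-\Lambda_b$ shows that its second row has distinct entries. Fix such features.

Let $m(\theta;\nu)$ be the mean of $m_\ell(\theta)$ when the types on the two copies are drawn independently from $\nu$.

\begin{lemma}\label{lem:pop}
For every $\nu\in\cK$, the only zero of $m(\cdot\,;\nu)$ in $\Theta$ is $\theta_0$, and $\nabla m(\theta_0;\nu)$ has full column rank.
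\end{lemma}

\begin{proof}
Put $R=M^{-1}M_0$. Its columns sum to one, because $M$ and $M_0$ both have a first row of ones. The means of \eqref{eq:m1} are the $2\times2$ minors of the matrix
\[
\kappa(a,y)=(R^{\otimes F}\nu)(a,y)\Big/\prod_{v\in U}\omega(a,y_v).
\]
They vanish at $\theta_0$. Conversely, if they vanish, Lemma~\ref{lem:rigid} shows that $R$ is a permutation matrix. The ordering of the second row then gives $M=M_0$. Varying one $y_v$ in \eqref{eq:flat} shows that the matrix $W(a,b)/\omega(a,b)$ has rank one, so $\omega=\omega_0$. When $M=M_0$, the mean of \eqref{eq:m2} is
\begin{equation}\label{eq:mu}
\sum_a(\mu_{0,a}-\mu_a)\nu(a,y).
\end{equation}
This vanishes for all $y$ exactly when $\mu=\mu_0$.

Now let $(\dot M,\dot\omega,\dot\mu)$ be in the kernel of the Jacobian at $\theta_0$. The derivative of $R$ in this direction is $L=-M_0^{-1}\dot M$, whose columns sum to zero. The derivative of $\log\kappa$ at $z=(a,y)$ is
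\begin{equation}\label{eq:tan}
\sum_{v\in F}\sum_jL(z_v,j)\frac{\nu(z^{v\to j})}{\nu(z)}-\sum_{v\in U}\frac{\dot\omega}{\omega_0}(z_u,z_v),
\end{equation}
where $z^{v\to j}$ is $z$ with coordinate $v$ changed to $j$. At $\theta_0$ the matrix $\kappa$ is positive and has rank one, and its minors have derivative zero. So \eqref{eq:tan} is a function of $a$ plus a function of $y$.

Fix $w\in A$ and $b\in[k]$, and set all coordinates except $z_u,z_w$ to $b$. Put $\gamma_j=W(\cdot,j)/W(\cdot,b)$. These vectors form a basis of $\R^k$, and $\gamma_b\equiv1$. We use locality at the nonadjacent vertices $u$ and $w$. If $v$ is a common neighbor of $u$ and $w$, the ratio $\nu(z^{v\to j})/\nu(z)$ is a positive constant times $\gamma_j(z_u)\gamma_j(z_w)$. For every other $v$, including $u$ and $w$, the ratio depends on at most one of $z_u,z_w$. The last sum in \eqref{eq:tan} does not depend on $z_w$. Since $s$ is a common neighbor, there are constants $\rho_j>0$ such that
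\[
\sum_{j\ne b}L(b,j)\rho_j\,\gamma_j(z_u)\gamma_j(z_w)
\]
is a function of $z_u$ plus a function of $z_w$. Such functions are spanned by the tensors $\gamma_b\otimes\gamma_j$ and $\gamma_j\otimes\gamma_b$. Hence $L(b,j)=0$ for $j\ne b$. As $b$ was arbitrary and the columns of $L$ sum to zero, $L=0$ and $\dot M=0$.

Varying $z_u$ and one $z_v$ with $v\in U$ in \eqref{eq:tan} now shows that $\dot\omega/\omega_0$ is additive in its two arguments. Its first row and column vanish, so $\dot\omega=0$. Finally \eqref{eq:mu} gives $\dot\mu=0$.
\end{proof}

For $v\in\{u\}\cup A$, let $\cF_v$ be generated by the pairing, the types of all units other than the $2N$ copies of $v$, and the unordered pair of types at $v$ in each pair of copies. Write $\cF=\cF_u$. Note that $\psi_n$ is $\cF$-measurable.

\begin{lemma}\label{lem:swap}
Given $\cF_v$, the types and observations of the $N$ pairs, and those of the individual units outside the pairs, are mutually independent. Moreover, $\E[m_\ell(\theta_0)\mid\cF]=0$. The analogue of \eqref{eq:m1} with $v$ in place of $u$, type indicators in place of decoders, and $\omega=\omega_0$, has mean zero given $\cF_v$.
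\end{lemma}

\begin{proof}
The copies of $v$ have equal degrees. No two are adjacent, since each has all its neighbors in its own copy. So, given $\cF_v$, the factors $H_n$ and $\prod_i r(z_i,d_i)$ in \eqref{eq:model} are constant, and the remaining product factorizes over pairs. This gives independence.

In a pair whose other types are $y,y'$, the arrangement $(a,b)$ has probability proportional to $\prod_{x\in\partial v}W(a,y_x)W(b,y'_x)$. Dividing by the same product with $\omega_0$ leaves an expression symmetric in $a$ and $b$. So the two terms of \eqref{eq:m1}, with indicators in place of decoders, have equal conditional means. At $\theta_0$, taking expectations given $Z$ and the pairing replaces decoders by indicators in \eqref{eq:m1}, and gives zero in \eqref{eq:m2}.
\end{proof}

Let $\hat\nu$ be the empirical law of the types on the $2N$ copies, and $\hat\nu_2$ their empirical law on the $N$ pairs. Put $\cK_\delta=\{\nu\in\cK:\min\nu\ge\delta\}$. This set is compact, and nonempty for small $\delta>0$.

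\begin{lemma}\label{lem:emp}
We have
\begin{enumerate}
\item[(i)] $\hat\nu_2-\hat\nu\otimes\hat\nu=o_p(1)$;
\item[(ii)] $\lim_{\delta\to0}\limsup_n\Pr(\min\hat\nu<\delta)=0$;
\item[(iii)] $\dist(\hat\nu,\cK_\delta)\,1[\min\hat\nu\ge\delta]=o_p(1)$ for each small $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $Z$, any two pairs form a sample of four copies without replacement. The law of their types is within $O(1/N)$ of $\hat\nu^{\otimes4}$ in total variation. So each entry of $\hat\nu_2-\hat\nu\otimes\hat\nu$ has conditional mean and variance $O(1/N)$.

(ii) Fix $x\in[k]^F$. Let $\mathcal B$ be the set of $z\in[k]^n$ in which every type occurs at least $\eta n$ times and fewer than $2N\delta$ copies show the pattern $x$. Choose $\Delta'\ge\Delta$ so that eventually at most $\eta n/4$ units have degree above $\Delta'$.

A move from $z\in\mathcal B$ selects one copy and, for each $v\in F$, a donor of type $x_v$. The donors are distinct, lie outside the selected copy, and have degree at most $\Delta'$. The move exchanges the type of each donor with that of the corresponding unit of the copy. For large $n$ there are at least $2N(\eta n/2)^{|F|}$ moves from $z$. A move preserves $H_n$ and changes a bounded number of the other factors in \eqref{eq:model}, each by a bounded ratio. So its result $z'$ satisfies $\Pr(Z=z')\ge c'\Pr(Z=z)$, where $c'>0$ depends on neither $n$ nor $\delta$.

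In $z'$ the selected copy shows $x$, and at most $2N\delta+|F|+1$ copies do. Also $z$ is determined by $z'$, the selected copy and the donors. So each $z'$ arises in at most $(2N\delta+|F|+1)n^{|F|}$ ways. Summing over $z\in\mathcal B$ and over moves,
\[
2N(\eta n/2)^{|F|}c'\,\Pr(Z\in\mathcal B)\le(2N\delta+|F|+1)n^{|F|}.
\]
Thus $\Pr(Z\in\mathcal B)=O(\delta+1/N)$. Assumption~\ref{a:types} and a union bound over $x$ give (ii).

(iii) Let $v\in\{u\}\cup A$. By Lemma~\ref{lem:swap}, the indicator version of \eqref{eq:m1} at $v$ has average $O_p(N^{-1/2})$ over the pairs. By (i), the minors whose vanishing expresses $\omega_0$-locality of $\hat\nu$ at $v$ are therefore $o_p(1)$. Locality for $\omega_0$ and for $W$ are equivalent. On the compact set of laws with $\min\nu\ge\delta$, these minors are continuous, and their common zero set is $\cK_\delta$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
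By Lemma~\ref{lem:emp}, outside an event of arbitrarily small probability, $\hat\nu$ is within $o_p(1)$ of a fixed compact subset of $\cK$. Consequently:
\begin{quote}
$(*)$ A nonnegative continuous function of $\nu$ that is positive on $\cK$ is bounded away from zero in probability when evaluated at $\hat\nu$.
\end{quote}

\emph{Step 1: the number of types.} Given $Z$, the operator defining $\hat k$ is an average of $2N$ independent terms of Hilbert--Schmidt norm at most one. It is therefore within $O_p(N^{-1/2})$ of its conditional mean. That mean is obtained from the matrix $\hat\nu(a,y)$ by applying the injective linear map $\delta_a\mapsto\E_{P_a}\Phi$ in every coordinate. It has rank at most $k$. By \eqref{eq:flat} and $(*)$, its $k$th singular value is bounded away from zero in probability. Weyl's inequality gives $\Pr(\hat k=k)\to1$. We may now analyze the estimator computed with the true $k$.

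\emph{Step 2: the preliminary estimate.} The functions $\bar m$ and $\Psi$ are linear combinations of finitely many sample averages, with coefficients smooth in $\theta$. Given $Z$ and the pairing, these are averages of independent terms with bounded variances. By Lemma~\ref{lem:emp}(i), $\bar m(\theta)-m(\theta;\hat\nu)$ and its first derivatives are $o_p(1)$ uniformly on compact subsets of $\Theta$. The first two derivatives of $\bar m$ and $\Psi$ are $O_p(1)$ uniformly on such sets.

Lemma~\ref{lem:swap} gives $\bar m(\theta_0)=O_p(N^{-1/2})$. Comparing the criterion at $\tilde\theta$ and at $\theta_0$,
\[
\pen(\tilde\theta)\le\pen(\theta_0)+o_p(1),\qquad \bar m(\tilde\theta)=O_p(N^{-1/3}).
\]
So with probability tending to one, $\tilde\theta$ lies in the compact set $\Theta_1=\{\pen\le\pen(\theta_0)+1\}$. By Lemma~\ref{lem:pop}, $(*)$ applies to the minimum of $\|m(\theta;\nu)\|$ over $\Theta_1$ minus any small open ball around $\theta_0$. Hence $\tilde\theta\to\theta_0$ in probability. It also applies to the smallest singular value of $\nabla m(\theta_0;\nu)$. A Taylor expansion of $\bar m$ then gives $\tilde\theta-\theta_0=O_p(N^{-1/3})$.

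\emph{Step 3: linearization.} Define the $\cF$-measurable quantities
\[
J_n=\E[\nabla\bar m(\theta_0)\mid\cF],\qquad b_n=\E[\nabla\Psi(\theta_0)\mid\cF],\qquad \lambda_n^\top=b_nJ_n^+.
\]
By Lemma~\ref{lem:swap} and Step 2, $\nabla\bar m(\tilde\theta)-J_n$ and $\nabla\Psi(\tilde\theta)-b_n$ are $o_p(1)$, and the smallest singular value of $J_n$ is bounded away from zero in probability. Hence $\lambda_n=O_p(1)$ and $\hat\lambda-\lambda_n=o_p(1)$.

With probability tending to one, $\Psi-\hat\lambda^\top\bar m$ has zero gradient at $\tilde\theta$. Expanding it around $\tilde\theta$ gives $\hat\psi_n=\Psi(\theta_0)-\hat\lambda^\top\bar m(\theta_0)+O_p(N^{-2/3})$. Therefore $\sqrt n(\hat\psi_n-\psi_n)=V_n+o_p(1)$, where
\[
V_n=\frac1{\sqrt n}\sum_i\{t_i(\theta_0)-\tau_{Z_i}\}-\frac{\sqrt n}N\sum_\ell\lambda_n^\top m_\ell(\theta_0).
\]
Given $\cF$, this is a sum of independent centered terms, one for each pair and one for each remaining unit. Their conditional third absolute moments sum to $O\{(1+\|\lambda_n\|)^3n^{-1/2}\}$. Also $\sigma_n^2:=\E[V_n^2\mid\cF]=O_p(1)$.

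\emph{Step 4: the variance is bounded below.} Let
\[
h_a(t,y)=t\{\arctan y-\E_{P_a}[\arctan Y\mid T=1]\}.
\]
For small $|\epsilon|$, replace each $P_a$ by $(1+\epsilon h_a)P_a$, leaving the law of $Z$ unchanged. The true parameter becomes $\theta_0+\epsilon\dot\theta$ for some fixed $\dot\theta$. The score at $\epsilon=0$ is $\Sigma=\sum_ih_{Z_i}(O_i)$. It has conditional mean zero, and $\E[\Sigma^2\mid\cF]\le16n$ because $|h_a|\le4$.

In the perturbed model, evaluated at its true parameter, $\bar m$ has conditional mean zero and $\Psi$ has conditional mean equal to the perturbed $\psi_n$. Differentiating these two identities at $\epsilon=0$,
\begin{align*}
\E[\bar m(\theta_0)\Sigma\mid\cF]+J_n\dot\theta&=0,\\
\E[\Psi(\theta_0)\Sigma\mid\cF]+b_n\dot\theta&=\frac1n\sum_i\Cov_{P_{Z_i}}(Y,\arctan Y\mid T=1)\ \ge\ c_0.
\end{align*}
Here $c_0>0$ by Assumption~\ref{a:obs}, since $\arctan$ is strictly increasing. When $J_n$ has full column rank, $\lambda_n^\top J_n=b_n$, and so $\E[V_n\Sigma\mid\cF]\ge c_0\sqrt n$. By Cauchy--Schwarz, $\sigma_n\ge c_0/4$ with probability tending to one. The Berry--Esseen inequality, applied conditionally on $\cF$, now gives $V_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.

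\emph{Step 5: variance estimation.} Evaluate everything at $\theta_0$. Given $Z$, the variables $t_i-\tau_{Z_i}$ are independent and centered, and
\[
\E[(t_i-\tau_{Z_i})^2\mid Z]=\E\Big[t_i^2-\sum_a\tau_a^2e_a(O_i)\,\Big|\,Z\Big].
\]
The sum $\sum_{i\in I_\ell}\tau_{Z_i}$ is $\cF$-measurable, so its product with $m_\ell$ has conditional mean zero. Expanding $V_n^2$ therefore shows that $\sigma_n^2$ is the conditional mean of the expression inside the absolute value in \eqref{eq:var}, evaluated at $(\theta_0,\lambda_n)$.

That expression is a linear combination of finitely many averages. Its coefficients are smooth in $\theta$ and polynomial in $\lambda$ and in the bounded ratio $n/N$. By Lemma~\ref{lem:swap} and the fourth-moment condition, each average is $O_p(1)$ and is within $o_p(1)$ of its mean given $\cF$. Since $\tilde\theta-\theta_0$ and $\hat\lambda-\lambda_n$ are $o_p(1)$, we obtain $\hat\sigma_n^2-\sigma_n^2=o_p(1)$. Steps 3 and 4 and Slutsky's lemma complete the proof.
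\end{proof}

\end{document}
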